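# Low-Rank Adapters Can Slow BRIDGE Exponentially: Lower Bounds for Bilevel Training with Exact LoRA Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

BRIDGE (Xiao et al., 2026) trains a language-model policy together with a retriever whose low-rank adapter (LoRA) is updated every $T$ rounds. However, its $O(T/R)$ convergence rate over $R$ rounds is proved only for full-matrix retriever updates. In this paper, we determine the adapter ranks for which this rate survives under exact gradient steps on the LoRA factors. We consider smooth problems with a strongly convex lower level, no flatness slack, and optimal retrievers that the adapter represents exactly. For $n\times n$ layers and every rank $k<n$, we construct a problem with two adapted layers on which all of the first $R$ iterates have squared hypergradient $\Omega(1/\log^2R)$. The bound holds for every bounded initialization and every adaptive choice of stepsizes below a constant. A second example has rank-one optimal retrievers and, for every $k<n$, limits constant two-timescale stepsizes to the rate $\Omega(\sqrt{T/R})$ at a fixed initialization scale. Conversely, $O(T/R)$ holds for $k\ge n$ with a full-rank initialization and small stepsizes, so the rank threshold is sharp.

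## 1 Introduction

A search agent answers questions by combining a language-model policy with a retriever. Xiao et al. (2026) cast their joint training as a bilevel problem, with reinforcement learning (RL) at the upper level and a retrieval-augmented generation (RAG) likelihood at the lower level. Their method, BRIDGE, keeps one retriever in memory and trains it through a LoRA adapter (Hu et al., 2022).

However, their convergence theorem concerns gradient steps on the full retriever weights, and they leave the LoRA case open. An extension would fail trivially if the optimal retriever had higher rank than the adapter. We therefore ask: *if the adapter can represent every optimal retriever and the lower level is well conditioned, does BRIDGE keep its rate?*

For square layers and small stepsizes, we show that it does only when the adapter has full rank. The difficulty is that the lower-level problem moves. Gradient steps on the factors shrink the directions that the current policy does not use, and a later policy may need those directions.

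Our contributions are as follows. All of them concern exact gradients under Assumptions 1–4 below.

**C1)** For every $k<n$, BRIDGE with two adapted layers can need $\exp(\Omega(\epsilon^{-1/2}))$ rounds to reach squared hypergradient $\epsilon$. No penalty, update period, warm-started inner loop, or adaptive sequence of small stepsizes avoids this (Theorem 1).

**C2)** Even when all optimal retrievers have rank at most one, every $k<n$ admits an error floor of order $aT/b$. Here $a$ and $b$ are constant policy and retriever stepsizes in the two-timescale range, and the initialization scale is fixed (Theorem 2).

**C3)** The rate $O(T/R)$ holds with no floor for $k\ge n$. On both hard examples it also holds at rank $k$ if factor steps are replaced by rank-truncated steps (Theorem 3). Low-rank storage is therefore not the obstruction.

### 1.1 Related Work

**First-order bilevel methods.** Penalty methods usually maintain two lower-level states (Kwon et al., 2023). Jiang et al. (2025) remove one of them under a flatness condition, and Xiao et al. (2026) add periodic updates. Oracle lower bounds for strongly convex lower levels are polynomial (Chen et al., 2025). Particular methods are known to fail when the inner loop is too short (Ji et al., 2022) or the inner stepsize is too small (Ha, 2026). Theorem 1 holds however much inner work is done.

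**Convergence of LoRA.** Mu and Klabjan (2026) and Wang et al. (2026) bound the gradient with respect to the factors. Our first example shows that this gradient can be small for exponentially long while the bilevel problem remains unsolved. Malinovsky et al. (2024) give a numerical failure of LoRA in which the minimizer has higher rank than the adapter. We exclude that cause. We know of no earlier superpolynomial lower bound for a bilevel method with a realizable LoRA lower level.

**Saddle points and plasticity.** The idea that waiting at one saddle point lengthens the next wait is due to Du et al. (2017), and Zuo (2020) realizes it in two dimensions. They design the saddles explicitly and use a fixed stepsize. In our example the factorization creates the saddles, and a product potential handles adaptive stepsizes and backtracking. The effect is a form of loss of plasticity (Dohare et al., 2024).

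## 2 Preliminaries: BRIDGE with LoRA

### 2.1 Updates and stationarity measure

Let $\theta$ be the policy parameter. The retriever parameter $\eta$ is a tuple of $n\times n$ matrices, one per adapted layer, measured as an offset from the frozen weights. The norm $\|\cdot\|$ is Euclidean over all entries, while $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the operator and nuclear norms. Define

$$
\eta^*(\theta)=\arg\min_\eta\mathcal L_{\rm RAG}(\theta,\eta),\qquad
\Phi(\theta)=\mathcal J_{\rm RL}(\theta,\eta^*(\theta)),\qquad
\mathcal L_\gamma=\mathcal J_{\rm RL}+\gamma\mathcal L_{\rm RAG}.
$$

**LoRA updates.** Each layer is a product $AB$ with $A\in\mathbb R^{n\times k}$, $B\in\mathbb R^{k\times n}$ and $A_0=0$. With $G_r=\gamma^{-1}\nabla_\eta\mathcal L_\gamma(\theta_r,\eta_r)$, BRIDGE performs, layer by layer,

$$
A_{r+1}=A_r-b_rG_rB_r^\top,\qquad
B_{r+1}=B_r-b_rA_r^\top G_r,\qquad
\theta_{r+1}=\theta_r-a_r\nabla_\theta\mathcal J_{\rm RL}(\theta_r,\eta_r).
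\tag{1}
$$

Unequal factor stepsizes with a fixed ratio reduce to (1) by a rescaling $(A,B)\mapsto(cA,B/c)$. The *periodic schedule* is $a_r=a$ and $b_r=b\,\mathbf 1_{\{r\bmod T=0\}}$. General schedules also include inner loops, by taking $a_r=0$.

**Stationarity measure.** Let $\mathcal L_\gamma^*=\min_\eta\mathcal L_\gamma-\gamma\min_\eta\mathcal L_{\rm RAG}$ and

$$
\mathcal E_r=\|\nabla\mathcal L_\gamma^*(\theta_r)\|^2+\|\nabla_\eta\mathcal L_\gamma(\theta_r,\eta_r)\|^2 .
$$

For full-matrix updates with $a=\Theta(1/(\gamma T))$ and a bounded initial gap, Theorem 1 of Xiao et al. (2026) gives

$$
\frac1R\sum_{r<R}\mathcal E_r=O\Big(\frac1{aR}+\gamma^{-\frac{2(p-1)}{2-p}}+\gamma\bar\delta\Big),
\tag{2}
$$

where $p$ is the flatness exponent and $\bar\delta$ is the average flatness slack.

### 2.2 Problem class

**Assumption 1 (Regularity).** $\mathcal J_{\rm RL}$ and $\mathcal L_{\rm RAG}$ have jointly Lipschitz gradients and Hessians, and $\inf\Phi>-\infty$.

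**Assumption 2 (Strong convexity).** For all $\theta$ and $\gamma\ge2$, the functions $\mathcal L_{\rm RAG}(\theta,\cdot)$ and $\gamma^{-1}\mathcal L_\gamma(\theta,\cdot)$ are $\mu$-strongly convex.

**Assumption 3 (Flatness without slack).** For some $p\in(1,3/2]$ and $C\ge0$, we have $|\mathcal J_{\rm RL}(\theta,\eta)-\Phi(\theta)|\le C\|\eta-\eta^*(\theta)\|^p$ everywhere.

**Assumption 4 (Realizability).** Every layer of $\eta^*(\theta)$ has rank at most $k$, and $\eta^*$ is bounded on each sublevel set of $\Phi$.

Assumptions 1–3 imply the hypotheses of (2) with $\bar\delta=0$. The condition $\gamma\ge2$ is a normalization: replacing $(\mathcal J_{\rm RL},\gamma,a_r)$ by $(c\mathcal J_{\rm RL},c\gamma,a_r/c)$ leaves the iterates unchanged.

Since $p>1$, Assumption 3 gives $\nabla_\eta\mathcal J_{\rm RL}(\theta,\eta^*(\theta))=0$. Hence $\eta^*(\theta)$ also minimizes $\mathcal L_\gamma(\theta,\cdot)$, and

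$$
\mathcal L_\gamma^*=\Phi,\qquad
\nabla\Phi(\theta)=\nabla_\theta\mathcal J_{\rm RL}(\theta,\eta^*(\theta)),\qquad
\mathcal E_r\ge\|\nabla\Phi(\theta_r)\|^2 .
\tag{3}
$$

BRIDGE's policy gradient is thus exact at the optimal retriever, so our lower bounds do not come from the correction term that BRIDGE omits.

## 3 Lower bounds for low-rank retriever adaptation

We first treat optimal retrievers that use the whole rank of the adapter, and then optimal retrievers of rank one. All proofs are in Appendix A.

Both examples use a smooth Huber function. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $H''=\chi$ with $H(0)=H'(0)=0$, and put $\psi(E)=H(\|E\|)$. The derivatives of $\psi$ of orders one to three are bounded, and

$$
\psi(E)=\tfrac12\|E\|^2\ \text{ if }\|E\|\le1,\qquad
0\preceq\nabla^2\psi\preceq I,\qquad
0\le\psi(E)\le\min\{\tfrac12\|E\|^2,2\|E\|\}\le\|E\|^{3/2}.
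\tag{4}
$$

### 3.1 Exponential slowdown under adaptive schedules

**Theorem 1 (Exponential slowdown).** Let $1\le k<n$ and $\beta\ge1$. There are $c,\bar s>0$, depending only on $k$ and $\beta$, such that the following holds. The instances below satisfy Assumptions 1–4 and have two adapted layers and a scalar policy started at $\theta_0=0$. The bounds hold for all $\gamma\ge2$, all initial factors with $\|B_0\|_{\rm op}\le\beta$, and all sequences $a_r,b_r\in[0,\bar s]$.

(a) For each $R\ge2$, there is an instance, with regularity constants independent of $R$ and $\Phi(0)-\inf\Phi\le1$, on which

$$\min_{r\le R}\|\nabla\Phi(\theta_r)\|^2\ge\frac{c}{\log^2R}.$$

(b) There is a single instance on which, for all $R\ge16$,

$$\min_{r\le R}\|\nabla\Phi(\theta_r)\|^2\ge\frac{c}{\log^2R\,(\log\log R)^4}.$$

The instances do not depend on the initialization or the stepsizes, so these may be random or adaptive. On the same instances, (2) with $p=3/2$ gives $O(\gamma T/R+\gamma^{-2})$, which is polynomially small for a suitable $\gamma$.

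**Construction.** Let $s:\mathbb R\to[0,1]$ be smooth and $4$-periodic, with $s=1$ on $[-\frac12,\frac12]$ and $s=0$ on $[1,3]$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. The target $M(\theta)$ has the two layers

$$
M^{(\ell)}(\theta)=\zeta(\theta)\,\operatorname{diag}\big(I_{k-1},\ s(\theta-\ell),\ s(\theta-\ell-2),\ 0,\dots,0\big),\qquad \ell\in\{0,1\}.
\tag{5}
$$

Each has rank at most $k$, because $s(\theta)s(\theta-2)=0$. For a decreasing function $\Phi$ and a large constant $\lambda$, set

$$
\mathcal J_{\rm RL}=\Phi(\theta)+\psi(\eta-M(\theta)),\qquad
\mathcal L_{\rm RAG}=\tfrac12\|\eta\|^2+\lambda^2\psi\Big(\frac{\eta-M(\theta)}\lambda\Big)-\lambda^2\psi\Big(\frac\eta\lambda\Big).
\tag{6}
$$

Wherever the iterates go, $\mathcal L_{\rm RAG}$ equals $\frac12\|\eta-M(\theta)\|^2$. This loss has no spurious local minima in the factors (Zhu et al., 2020).

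The main step is a limit on how fast LoRA can follow (5). It does not depend on how the policy sequence is generated.

**Lemma 1 (Logarithmic speed limit).** Let $\Lambda\ge1$, $\rho=1/(56\Lambda)$ and $R\ge1$. Let $\theta_0=0$ and $|\theta_{r+1}-\theta_r|\le1$. Suppose the factors take gradient steps on $\frac12\|\eta-M(\theta_r)\|^2$ with stepsizes $\alpha_r\in[0,1/\Lambda]$. If, for all $r\le R$ and in both layers,

$$
\|A_r\|_{\rm op}^2\le\Lambda,\qquad\|B_r\|_{\rm op}^2\le\Lambda,\qquad\|\eta_r-M(\theta_r)\|\le\rho,
\tag{7}
$$

then $\theta_R<10+4\log_2R$.

**Interpretation.** Once $\theta\ge1$, some layer always uses all $k$ of its directions, and its idle direction shrinks quickly. A shrunken direction can regrow only slowly, since accurate tracking forces its target to be small. As a result, each period of $M$ costs at least as much retriever training as all earlier periods together. Training the retriever longer before moving the policy only raises this bound.

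### 3.2 An error floor with rank-one solutions

One might hope that spare rank restores the rate. Take one layer and $\theta\in\mathbb R^n$, and now let $M(\theta)$ be the matrix whose first row is $\theta^\top$ and whose other rows vanish. Set

$$
\mathcal J_{\rm RL}=\tfrac12\|\theta\|^2-\psi(\eta-M(\theta)),\qquad
\mathcal L_{\rm RAG}=\tfrac12\|\eta-M(\theta)\|^2 .
\tag{8}
$$

By (4), the Hessian of $\gamma^{-1}\mathcal L_\gamma$ in $\eta$ lies between $\frac12I$ and $I$, and Assumptions 1–4 hold for every $k\ge1$. The hyperobjective is $\Phi(\theta)=\frac12\|\theta\|^2$.

**Theorem 2 (Error floor).** Let $k<n$, $\gamma\ge2$, and $qI\preceq B_0B_0^\top\preceq\beta^2I$ with $0<q\le1\le\beta$. Run the periodic schedule on (8) with

$$
0<b\le\frac1{8\beta^2},\qquad 0<aT\le\frac{bq}{32}.
\tag{9}
$$

If $\|\theta_0\|^2\le aTq/(32b)$, then for every $r\ge0$,

$$\|\nabla\Phi(\theta_r)\|^2\ge\tfrac12\operatorname{dist}\big(\theta_0,\operatorname{row}(B_0)\big)^2 .$$

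Thus BRIDGE fails to converge from almost every policy near the unique solution.

**Corollary 1 (Constant stepsizes).** Suppose in addition that the law of $B_0$ is invariant under right multiplication by orthogonal matrices, as for a Gaussian matrix conditioned on the spectral bounds. For every $R\ge1$ and every $a,b$ satisfying (9), some instance satisfying Assumptions 1–4 has

$$
\mathbb E\min_{r\le R}\|\nabla\Phi(\theta_r)\|^2\ge\min\Big\{\frac14,\ \frac1{16}\sqrt{\Big(1-\frac kn\Big)\frac{qT}{bR}}\Big\}.
$$

This instance has absolute regularity constants, optimal retrievers of rank at most one, and $\Phi(\theta_0)-\inf\Phi\le1$.

**Interpretation.** The adapter can rotate toward a target only if its row space already overlaps that target. In (8), the policy removes the overlap faster than the adapter rotates. The proof tracks the volume spanned by $\theta$ and the rows of $B$, which policy steps preserve.

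## 4 Recovering the rate

The next result shows that the condition $k<n$ cannot be relaxed. Let $\Pi_k$ replace each layer by a best rank-$k$ approximation.

**Theorem 3 (Convergence without a floor).** Under Assumptions 1–4, fix $\gamma\ge2$ and consider either of the following retriever updates, performed every $T$ rounds.

(a) The LoRA update (1), where $k\ge n$, $B_0^\top B_0\succeq qI$ in each layer for some $q>0$, and $b$ is a sufficiently small constant.

(b) The update $\eta_{r+1}=\Pi_k(\eta_r-\frac2{3\nu}G_r)$, for any $k$, provided that $\nu I\preceq\gamma^{-1}\nabla^2_{\eta\eta}\mathcal L_\gamma\preceq2\nu I$ everywhere.

Then there are $c,K>0$, independent of $a$, $T$ and $R$, such that every $0<a\le c/T$ gives

$$\frac1R\sum_{r<R}\mathcal E_r\le\frac K{aR}.$$

Taking $a=c/T$ gives $O(T/R)$. The update in (b) is singular value projection (Jain et al., 2010). It applies to both (6) and (8) and stores only rank-$k$ matrices between rounds, although it needs the full gradient during an update.

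## 5 Conclusion

For exact gradients, square layers and small stepsizes, the $O(T/R)$ rate of BRIDGE extends to LoRA on the class of Assumptions 1–4 if and only if the adapter has full rank. Below full rank, the worst-case number of rounds is exponential.

Our examples are synthetic objectives that satisfy the assumptions of Xiao et al. (2026), so they limit that theory without contradicting the reported experiments. They do not cover injected noise, Adam, or adapter restarts, and we do not claim that the exponents in Theorem 1 and Corollary 1 are optimal. A polynomial guarantee for a low-rank retriever will need a different update rule or further assumptions.

## A Proofs

### A.1 Balance of the factors

We use the standard approximate conservation of $Q_r=B_rB_r^\top-A_r^\top A_r$ (Du et al., 2018).

**Lemma 2.** Under (1), each layer satisfies

$$
\|Q_r-Q_0\|_*\le\sum_{t<r}\big(\|A_{t+1}-A_t\|^2+\|B_{t+1}-B_t\|^2\big),\qquad
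\max\{\|A_r\|_{\rm op}^2,\|B_r\|_{\rm op}^2\}\le\|A_rB_r\|_{\rm op}+\|Q_r\|_{\rm op}.
$$

*Proof.* Let $\delta A,\delta B$ be the increments at round $t$. The terms linear in $b_t$ cancel, so $Q_{t+1}-Q_t=\delta B\,\delta B^\top-\delta A^\top\delta A$. This gives the first bound.

For $\eta=AB$, we have $(AA^\top)^2=\eta\eta^\top-AQA^\top$ and $(B^\top B)^2=\eta^\top\eta+B^\top QB$. Hence each $x\in\{\|A\|_{\rm op}^2,\|B\|_{\rm op}^2\}$ satisfies $x^2\le\|\eta\|_{\rm op}^2+\|Q\|_{\rm op}x$, which gives the second bound. ∎

### A.2 Proof of Lemma 1

We may assume $\theta_R\ge6$. Let $r_0-1$ be the last round up to $R$ with $\theta_r<1$. Then $\theta_{r_0}<2$, and $\zeta(\theta_r)=1$ for $r_0\le r\le R$. We consider only these rounds and put $\tau_r=\sum_{t=r_0}^{r-1}\alpha_t\le R$.

Index the four switching diagonal entries of (5) by $i\in\mathbb Z_4$, so that entry $i$ has target $s_i=s(\theta_r-i)$. Entries $i$ and $i+2$ lie in the same layer. Let $u_i^\top$ be the row of $A$ and $v_i$ the column of $B$ that produce entry $i$. A superscript $+$ denotes the next round. Since the target is diagonal,

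$$
u_i^+=(I-\alpha_rBB^\top)u_i+\alpha_rs_iv_i,\qquad
v_i^+=(I-\alpha_rA^\top A)v_i+\alpha_rs_iu_i .
\tag{10}
$$

Define $x_i=\max\{\|u_i\|,\|v_i\|\}$ and $y_i=\min\{1,x_i/\sqrt\rho\}$.

**Every direction grows slowly.** If $y_i<1$, then $|u_i^\top v_i|<\rho$, so (7) forces $s_i\le2\rho$. In particular, $y_i=1$ whenever $s_i=1$. Since $\alpha_r\Lambda\le1$, (10) gives $x_i^+\le(1+\alpha_rs_i)x_i$. Therefore

$$
y_i^+\le e^{2\rho\alpha_r}y_i\qquad\text{for every }i,
\tag{11}
$$

where the case $y_i=1$ follows from $y_i^+\le1$.

**One direction shrinks quickly.** At each round, some $j$ has $s_j=1$. Put $i=j+2$, so that $s_i=0$. In this layer, let $S$ consist of the first $k-1$ positions and the position of entry $j$. Let $A_S$ and $B_S$ be the corresponding $k$ rows of $A$ and $k$ columns of $B$.

By (7), $\|A_SB_S-I_k\|_{\rm op}\le\rho\le\frac12$. Both $A_S$ and $B_S$ thus have least singular value at least $1/(2\sqrt\Lambda)$, and

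$$A^\top A\succeq14\rho I,\qquad BB^\top\succeq14\rho I .$$

The vectors $B_S^\top u_i$ and $A_Sv_i$ consist of off-diagonal entries of $AB$, so their norms are at most $\rho$. Hence $x_i\le2\rho\sqrt\Lambda\le\sqrt\rho$, which means $y_i=x_i/\sqrt\rho$. Now (10) with $s_i=0$ gives

$$
y_i^+\le e^{-14\rho\alpha_r}y_i .
\tag{12}
$$

Applying (12) to this index and (11) to the other three shows that $\prod_iy_i$ shrinks by the factor $e^{-8\rho\alpha_r}$ in each round. Consequently,

$$
\min_iy_{i,r}\le e^{-2\rho\tau_r}.
\tag{13}
$$

**Each period doubles the training time.** Let $N=\lfloor(\theta_R-2)/4\rfloor\ge1$. For $0\le j\le N$, let $t_j$ be the first round after $r_0$ with $\theta_r\ge2+4j$. Between $t_j$ and $t_{j+1}$, the policy moves from below $3+4j$ to at least $6+4j$ in steps of length at most one. It therefore comes within $\frac12$ of four consecutive integers. Each index $i$ thus has $s_i=1$, and hence $y_i=1$, at some round of this interval.

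Apply this to an index attaining the minimum in (13) at round $t_j$. By (11),

$$
1\le e^{2\rho(\tau_{t_{j+1}}-\tau_{t_j})}\,e^{-2\rho\tau_{t_j}},\qquad\text{that is,}\qquad\tau_{t_{j+1}}\ge2\tau_{t_j}.
$$

It remains to start the recursion. By (7), one step moves $u_0$ and $v_0$ by at most $\alpha_r\rho\sqrt\Lambda$ each. It thus changes $u_0^\top v_0$ by at most $3\alpha_r\rho\Lambda\le\alpha_r/2$. Between $t_0$ and $t_1$, this entry is at least $1-\rho$ at one round and at most $\rho$ at another, so $\tau_{t_1}\ge1$.

We conclude that $2^{N-1}\le\tau_{t_N}\le R$, and so $\theta_R<6+4N\le10+4\log_2R$. ∎

### A.3 Proof of Theorem 1

Put $\Lambda=\beta^2+3$, $\rho=1/(56\Lambda)$ and $\Delta=\rho^2/2$. Let $\Phi$ be any smooth decreasing function with $\Phi(0)-\inf\Phi\le\Delta$ whose first three derivatives are bounded by one in absolute value.

**The assumptions hold.** Since $\|M(\theta)\|\le\sqrt{2k}$ and $\nabla^2\psi$ is Lipschitz, we can fix $\lambda\ge\sqrt{2k}+1$ such that $\|\nabla^2_{\eta\eta}\mathcal L_{\rm RAG}-I\|_{\rm op}\le0.1$ everywhere. By (4), the Hessian of $\gamma^{-1}\mathcal L_\gamma$ in $\eta$ then lies between $0.9I$ and $1.6I$. This gives Assumption 2.

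When $\|\eta-M(\theta)\|\le1$, we have $\mathcal L_{\rm RAG}=\frac12\|\eta-M(\theta)\|^2$. Hence $\eta^*=M$, the hyperobjective is $\Phi$, and Assumption 4 holds. Assumption 3 follows from (4). Assumption 1 holds because $\psi$, $M$ and $\Phi$ have bounded derivatives of orders one to three.

**The iterates satisfy (7).** View $F=\Phi(\theta)+\frac12\|\eta-M(\theta)\|^2$ as a function of $\theta$ and the factors. Let $U$ be the convex set on which all factors have operator norm at most $\sqrt\Lambda+1$. On $U$, the gradient and Hessian of $F$ are bounded by a constant $L_F\ge\Lambda$ that depends only on $k$ and $\beta$. Set $\bar s=1/(2L_F)$.

Condition (7) holds at round $0$, where $\eta_0=M(0)=0$. Suppose it holds through round $r$. For $t\le r$, update (1) is then a gradient step on $F$, with stepsize $a_t$ for $\theta$ and $\alpha_t=(1+1/\gamma)b_t\le1/L_F$ for the factors. The step has length at most one, so it stays in $U$, and

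$$F_{t+1}\le F_t-\tfrac{\alpha_t}2\|\nabla_{A,B}F_t\|^2 .$$

Since $F_0=\Phi(0)$, summing gives

$$
\tfrac12\|\eta_{r+1}-M(\theta_{r+1})\|^2\le\Delta,\qquad
\sum_{t\le r}\alpha_t^2\|\nabla_{A,B}F_t\|^2\le2\Delta\le1 .
$$

The first inequality is the tracking bound in (7), and it shows that each layer of $\eta_{r+1}$ has operator norm at most $2$. By Lemma 2, the second gives $\|Q_{r+1}\|_{\rm op}\le\beta^2+1$, so the squared operator norms of the factors are at most $\Lambda$. This completes the induction.

**Choice of $\Phi$.** If $\theta_r\le0$, then $M'(\theta_r)=0$ and the policy does not decrease. Since steps have length at most one, $\theta_r\ge-1$ always. Lemma 1 therefore gives $|\theta_r|\le\ell_R:=10+4\log_2R$ for all $r\le R$.

For (a), take $\Phi(\theta)=-\Delta\tanh(\theta/\ell_R)$. Then $|\Phi'|\ge\Delta/(3\ell_R)$ on $[-\ell_R,\ell_R]$.

For (b), take

$$
\Phi(\theta)=-\Delta\int_0^\theta\frac{dt}{\sqrt{4+t^2}\,\log^2(4+t^2)}.
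$$

The substitution $t=2\sinh x$ bounds the integral over $[0,\infty)$ by $\int_0^\infty\max\{\log4,2x\}^{-2}dx=1/\log4<1$. Since $|\Phi'|$ decreases in $|\theta|$, the claim follows from $|\theta_r|\le\ell_R$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Reduced dynamics.** Put $h=aT$, $\kappa=1-a$, $\alpha=(1-1/\gamma)b\in[b/2,b]$ and $\sigma=\|\theta_0\|$. The hypotheses give $h\le1/256$ and $\sigma\le q/32$.

Only the first row $u^\top$ of $A$ ever becomes nonzero. Write $w=B^\top u$ and $e=\theta-w$. While $\|e\|\le1$, the policy step is $\theta^+=\theta-aw$, and the retriever step is

$$
u^+=u+\alpha Be,\qquad B^+=B+\alpha ue^\top .
\tag{14}
$$

In this proof, $u_j,B_j,Q_j,w_j,e_j$ denote the values at round $jT$. Define

$$
z_j=\theta_{jT+1},\qquad
N_j=\|B_je_j\|^2+\|u_j\|^2\|e_j\|^2,\qquad
W(z,w)=\tfrac12\|z\|^2+\tfrac12\|z-\kappa w\|^2 .
$$

As long as the reduced dynamics apply, $e_j=z_j-\kappa w_j$ and $z_j=z_{j-1}-hw_j$.

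We prove the following statement by induction on $j$.

$(H_j)$: We have $\|e\|\le1$ at all rounds up to $jT$. For all $i\le j$, we have $\|u_i\|\le\frac14$ and $\|B_iB_i^\top-Q_0\|_*\le q/4$.

The case $j=0$ is immediate. Assume $(H_j)$, which implies $\frac q2I\preceq B_iB_i^\top\preceq2\beta^2I$ for $i\le j$.

**Retriever steps.** By (14), the increment $\delta=w_{i+1}-w_i$ is

$$\delta=\alpha\big(B_i^\top B_ie_i+\|u_i\|^2e_i\big)+\alpha^2\langle u_i,B_ie_i\rangle e_i .$$

Hence $\langle e_i,\delta\rangle\ge\alpha(1-\alpha/2)N_i$, and

$$\|\delta\|\le\alpha\sqrt{N_i}\,\big(\|B_i\|_{\rm op}+\|u_i\|+\alpha\|B_ie_i\|\big)\le2\beta\alpha\sqrt{N_i}.$$

Since $\alpha\le1/(8\beta^2)$,

$$
W(z_i,w_{i+1})-W(z_i,w_i)=-\kappa\langle e_i,\delta\rangle+\tfrac{\kappa^2}2\|\delta\|^2\le-\tfrac{\kappa\alpha}2N_i .
\tag{15}
$$

**Policy steps.** We have $\kappa+h\ge1$ and $|\langle w_i,e_i\rangle|=|\langle u_i,B_ie_i\rangle|\le\sqrt{2/q}\,\|w_i\|\sqrt{N_i}$. For $1\le i\le j$, Young's inequality gives

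$$
W(z_i,w_i)-W(z_{i-1},w_i)=-h(\kappa+h)\|w_i\|^2-2h\langle w_i,e_i\rangle\le-\tfrac h2\|w_i\|^2+\tfrac{4h}qN_i .
\tag{16}
$$

By (9), $\kappa\alpha/2-4h/q\ge b/9$. Summing (15) and (16), with $w_0=0$ and $W(z_0,w_0)=\sigma^2$, yields

$$
W(z_j,w_{j+1})+\sum_{i\le j}\Big(\tfrac h2\|w_i\|^2+\tfrac b9N_i\Big)\le\sigma^2 .
\tag{17}
$$

**Closing the induction.** By (17), $\|z_j\|\le\sqrt2\sigma$ and $\|w_{j+1}\|\le2\sigma/\kappa\le3\sigma$. Each successive policy in the next period has the form $z_j-tw_{j+1}$ with $0\le t\le h$, so $\|e\|\le5\sigma\le1$ throughout that period.

Lemma 2 and (17) give $\|Q_{j+1}-Q_0\|_*\le\alpha^2\sum_{i\le j}N_i\le9b\sigma^2\le q/8$. Thus

$$B_{j+1}B_{j+1}^\top=Q_{j+1}+u_{j+1}u_{j+1}^\top\succeq\tfrac q2I,\qquad\|u_{j+1}\|^2\le\frac{2\|w_{j+1}\|^2}q\le\frac{18\sigma^2}q\le\frac q{16}.$$

These bounds prove $(H_{j+1})$. In particular, (17) holds for all $j$, and

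$$
\sum_{j\ge0}\alpha\|u_j\|^2\le\frac{2b}q\sum_{j\ge0}\|w_j\|^2\le\frac{4b\sigma^2}{qh}\le\frac18 .
\tag{18}
$$

**The volume identity.** Let $d_j=\operatorname{dist}(z_j,\operatorname{row}(B_j))$. The Gram determinant of $z_j$ and the rows of $B_j$ is $P_j=d_j^2\det(B_jB_j^\top)$. By (14),

$$B_{j+1}=(I-\alpha\kappa u_ju_j^\top)B_j+\alpha u_jz_j^\top .$$

Adding multiples of $z_j$ to the rows does not change the Gram determinant. Neither does passing from $z_j$ to $z_{j+1}$, because their difference lies in $\operatorname{row}(B_{j+1})$. Hence

$$P_{j+1}=(1-\alpha\kappa\|u_j\|^2)^2P_j,$$

and (18) gives $P_j\ge(7/8)^2P_0$. Moreover, $(H_j)$ implies

$$\frac{\det(B_jB_j^\top)}{\det Q_0}\le\exp\operatorname{tr}\big(Q_0^{-1}(B_jB_j^\top-Q_0)\big)\le e^{1/4}.$$

Therefore $d_j^2\ge(7/8)^2e^{-1/4}d_0^2\ge d_0^2/2$. For $jT<r\le(j+1)T$, the distance from $\theta_r$ to $\operatorname{row}(B_{j+1})$ is $d_{j+1}$, so $\|\nabla\Phi(\theta_r)\|=\|\theta_r\|\ge d_{j+1}$. Since $z_0=\theta_0$, Theorem 2 follows. ∎

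*Proof of Corollary 1.* Take (8) with $\|\theta_0\|^2=aTq/(32b)$. Rotation invariance gives $\mathbb E\,d_0^2=(1-k/n)\|\theta_0\|^2$, so Theorem 2 gives the lower bound $(1-k/n)aTq/(64b)$.

For a second instance, take $\mathcal L_{\rm RAG}=\frac12\|\eta\|^2$, $\mathcal J_{\rm RL}=-\sin(\varepsilon\theta)$ and $\theta_0=0$, where $\varepsilon^2=\min\{1,1/(aR)\}$. Each step has length at most $a\varepsilon$, so $|\varepsilon\theta_r|\le1$ and $|\Phi'(\theta_r)|^2\ge\varepsilon^2/4$ for $r\le R$.

If $aR\le1$, the second bound is $1/4$. Otherwise, the larger of the two bounds is at least their geometric mean, which is the stated square-root term. ∎

### A.5 Proof of Theorem 3

We adapt the period-by-period descent argument of Xiao et al. (2026). Below, $K$ denotes constants independent of $a$, $b$, $T$ and $R$. Define

$$\Gamma(\theta,\eta)=\mathcal L_\gamma(\theta,\eta)-\min_{\eta'}\mathcal L_\gamma(\theta,\eta'),\qquad V=\Phi+\Gamma=\mathcal L_\gamma-\gamma\min_\eta\mathcal L_{\rm RAG}.$$

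The map $\eta^*$ is Lipschitz by Assumptions 1 and 2. Hence $V$ and $\Phi$ have Lipschitz gradients, and $\nabla_\theta V(\theta,\eta^*(\theta))=\nabla\Phi(\theta)$ by (3).

**Descent over one period.** Let $r$ be a retriever round and put $h=aT$, $g=\nabla\Phi(\theta_r)$ and $D^2=\Gamma_r=\Gamma(\theta_r,\eta_r)$. Suppose that, for some $\xi\in(0,1]$,

$$
\Gamma(\theta_r,\eta_{r+1})\le(1-\xi)\Gamma_r .
\tag{19}
$$

By strong convexity, both $\eta_r$ and $\eta_{r+1}$ are within $KD$ of $\eta^*(\theta_r)$. Let $m=\max_{r\le t\le r+T}\|\theta_t-\theta_r\|$. Every policy gradient in the period is within $K(m+D)$ of $g$, so $m\le h(\|g\|+K(m+D))$. For small $h$, this gives

$$m\le Kh(\|g\|+D),\qquad\|\theta_{r+T}-\theta_r+hg\|\le Kh(h\|g\|+D).$$

Smoothness of $V$ and Young's inequality now yield

$$
V(\theta_{r+T},\eta_{r+1})-V(\theta_r,\eta_{r+1})\le\langle g,\theta_{r+T}-\theta_r\rangle+KDm+Km^2\le-\tfrac h2\|g\|^2+KhD^2 .
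$$

If $h\le c_0\xi$ for a sufficiently small constant $c_0\le1$, adding (19) gives

$$
V_{r+T}\le V_r-\tfrac h2\|g\|^2-\tfrac\xi2\Gamma_r .
\tag{20}
$$

Throughout the period, $\|\nabla\Phi(\theta_t)\|\le\|g\|+Km$ and $\|\nabla_\eta\mathcal L_\gamma(\theta_t,\eta_t)\|\le K(m+D)$, so $\mathcal E_t\le K(\|g\|^2+\Gamma_r)$. If (19) holds at every retriever round, telescoping (20) therefore gives

$$\sum_{t\ge0}\mathcal E_t\le\frac{K(V_0-\inf\Phi)}a .$$

It remains to verify (19) in each case.

**Part (a).** We show by induction over retriever rounds that $V_r\le V_0$ and $\|Q_r-Q_0\|_{\rm op}\le q/2$ in every layer. Under these conditions, $\Phi(\theta_r)\le V_0$ and $\Gamma_r\le V_0-\inf\Phi$. Assumption 4 and Lemma 2 then bound $\eta_r$, $G_r$ and the factors by $K$.

Since $B_rB_r^\top\succeq Q_r$, Weyl's inequality shows that the $n$-th largest eigenvalue of $B_rB_r^\top$ is at least $q/2$. Equivalently, $B_r^\top B_r\succeq\frac q2I$. This is the step that requires $k\ge n$.

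Each layer changes by

$$-b\,(G_rB_r^\top B_r+A_rA_r^\top G_r)+b^2G_rB_r^\top A_r^\top G_r .$$

By smoothness, $\gamma^{-1}\mathcal L_\gamma(\theta_r,\cdot)$ decreases by at least $(bq/2-Kb^2)\|G_r\|^2$, which is at least $\frac{bq}4\|G_r\|^2$ for small $b$. Strong convexity gives $\|G_r\|^2\ge2\mu\Gamma_r/\gamma$, so (19) holds with $\xi=\mu bq/2$.

Now (20) gives $V_{r+T}\le V_0$. It also bounds the sum of $\Gamma_t$ over retriever rounds $t\le r$ by $2(V_0-\inf\Phi)/\xi$. Since $\|G_t\|^2\le K\Gamma_t$, Lemma 2 bounds $\|Q_{r+T}-Q_0\|_{\rm op}$ by $Kb^2/\xi=O(b)$. This is at most $q/2$ for small $b$, which completes the induction.

**Part (b).** Let $Y=\eta_r-\frac2{3\nu}G_r$ and $\eta^*=\eta^*(\theta_r)$. The Hessian bounds give $\|Y-\eta^*\|\le\frac13\|\eta_r-\eta^*\|$. Each layer of $\eta^*$ has rank at most $k$, so $\|\Pi_k(Y)-Y\|\le\|\eta^*-Y\|$. Hence $\|\eta_{r+1}-\eta^*\|\le\frac23\|\eta_r-\eta^*\|$, and

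$$\Gamma(\theta_r,\eta_{r+1})\le\gamma\nu\cdot\tfrac49\|\eta_r-\eta^*\|^2\le\tfrac89\Gamma_r .$$

This is (19) with $\xi=1/9$. ∎
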